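# On Decidable and Undecidable Modal Logics for Sup-Min Possibility in a Real-Valued Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Zadeh's sup-min possibility as a modality over real-valued Łukasiewicz logic, letting the possibility distribution depend on the world through a $[0,1]$-valued accessibility relation. We classify the fifteen logics of the modal cube, with transitivity and the Euclidean property taken with respect to the minimum. The tautologies are recursively axiomatizable, and then decidable, exactly when both or neither of these two properties hold. Global consequence from finitely many premises is decidable exactly when both hold. In this last case, which includes $KD45$ and $S5$, we prove the finite model property, coNEXPTIME-completeness, and completeness of a Hilbert-style calculus with an infinite decidable family of finitary rules. Decidability in this case survives the addition of any semialgebraic connectives defined over the rationals.

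## 1 INTRODUCTION

Reasoning about the uncertainty of vague statements calls for logics that are modal and many-valued at once. In possibility theory the usual link between the two aspects is Zadeh's formula $\Pi(A)=\sup_w(\pi(w)\wedge\|A\|_w)$, where $\pi$ is a possibility distribution. In [Hájek et al., 94] this formula is made the semantics of a belief logic $MVKD45$ and of a comparative logic $QFL_2$, over finitely valued Łukasiewicz logic. Those authors show that the dual necessity satisfies axiom K, and point out that the residuated necessity does not. They also remark that $\pi$ is a special many-valued accessibility relation, and they ask for a study of real truth values.

The relation is special because it ignores its first argument. In two-valued $KD45$ this restriction costs nothing. With graded relations it excludes natural models, for instance those in which possibility is similarity to the actual world [Ruspini, 91]. Over min-transitive similarity relations, Zadeh's modalities are the approximation operators of the fuzzy rough sets of [Dubois & Prade, 90].

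The closest positive results limit the arithmetic of truth values. Finite algebras are treated in [Bou et al., 11] and [Bou, Esteva & Godo, 15]. Over $[0,1]$, the Gödel logics $K45$ and $KD45$ are complete for world-independent distributions [Rodríguez et al., 22], and Gödel $S5$ over similarity relations is decidable [Caicedo et al., 22]. In these logics the connectives depend only on order. With real-valued Łukasiewicz connectives and residuated modalities, validity over arbitrary frames is decidable [Hájek, 05]. However, global premises lead to undecidability [Cerami & Straccia, 13], [Vidal, 22], and so do local premises over transitive frames [Vidal, 21].

Here we combine Zadeh's modalities, real values and graded accessibility, and we locate the boundary of decidability in the modal cube. Positive and negative introspection together, that is, transitivity and the Euclidean property, give a decidable logic even with global premises. In fact, whatever the connectives are, the logic then reduces to the first-order theory of the truth values. With Łukasiewicz connectives, either kind of introspection alone gives a logic with no recursive axiomatization. For negative introspection this contrasts with the two-valued case, where every normal extension of $K5$ is decidable [Nagle, 81].

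Section 2 recalls the propositional facts we need, and Section 3 introduces the models and states the main theorems. Sections 4 to 6 treat the fully introspective logics: decidability, completeness and complexity, in this order. Section 7 settles the other eleven logics, and Section 8 lists open questions.

## 2 THE PROPOSITIONAL BASE

Truth values range over $[0,1]$. Unless stated otherwise, the connectives are $True$, $False$, $\neg,\to,\wedge,\vee,\oplus$ and $\&$. They are interpreted by $1$, $0$, $1-x$, $\min(1,1-x+y)$, $\min$, $\max$, $\min(1,x+y)$ and $\max(0,x+y-1)$. We write $A\ominus B$ for $\neg(A\to B)$ and $|A-B|$ for $(A\ominus B)\vee(B\ominus A)$. The $k$-fold $\oplus$ and $\&$ of $A$ are written $kA$ and $A^k$.

For finite $\Gamma$, the Łukasiewicz calculus derives $A$ from $\Gamma$ iff every evaluation giving value 1 to all of $\Gamma$ gives value 1 to $A$. It derives $A$ from $\Gamma\cup\{B\}$ iff it derives some $B^k\to A$ from $\Gamma$. See [Hájek, 98] for both facts. The truth functions of formulas are exactly the continuous piecewise linear maps $[0,1]^m\to[0,1]$ with integer coefficients [McNaughton, 51].

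A *polyhedron* is a finite union of subsets of $[0,1]^m$, each defined by finitely many non-strict linear inequalities with rational coefficients. Polyhedra are closed under finite unions and intersections, and under images and preimages by tuples of truth functions. Distances are taken in the maximum norm.

**Lemma 2.1** *Given a non-empty polyhedron $P$ and an integer $L\ge1$, one can compute a formula $e_P$ that vanishes exactly on $P$ and satisfies $e_P(x)\ge\min(1,L\cdot dist(x,P))$.*

*Proof:* By quantifier elimination for linear arithmetic, $dist(\cdot,P)$ is piecewise linear with computable rational coefficients. Let $L'\ge L$ be a common multiple of their denominators. By McNaughton's theorem, $\min(1,L'\cdot dist(\cdot,P))$ is the truth function of a formula. This formula can be found by search, since equality of such functions is decidable. ∎

In particular, every polyhedron $P$ is the set on which some formula $\chi_P$ takes value 1.

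## 3 GRADED KRIPKE MODELS, MAIN THEOREMS

**Definition 3.1** A *frame* is a pair $\langle W,R\rangle$ with $W\neq\emptyset$ and $R:W^2\to[0,1]$. A *model* adds a value for each atom at each world. Connectives are evaluated world by world, and
$$\|\Diamond A\|_w=\sup_v\,(R(w,v)\wedge\|A\|_v).$$

The supremum need not be attained. We put $\Box A=\neg\Diamond\neg A$ and $A\lhd B=\Diamond A\to\Diamond B$. Since $\Diamond A$ is equivalent to $\neg(A\lhd False)$, our results apply equally to the language of comparisons.

**Definition 3.2** The frame conditions are:

- (D) $\sup_vR(w,v)=1$;
- (T) $R(w,w)=1$;
- (B) $R(w,v)=R(v,w)$;
- (4) $R(u,v)\wedge R(v,w)\le R(u,w)$;
- (5) $R(u,v)\wedge R(u,w)\le R(v,w)$.

As classically, (T) implies (D); under (B), conditions (4) and (5) are equivalent; (T) and (5) imply (B); and (D), (B), (4) imply (T). We thus obtain fifteen classes, to which we give their usual names.

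Throughout, $\Gamma$ is a finite set of formulas. A *model of $\Gamma$* gives all its members value 1 at all worlds. We write $\Gamma\models_{\mathcal C}F$ if every model of $\Gamma$ on a frame in $\mathcal C$ is a model of $F$. For $\Gamma=\emptyset$, we call $F$ a *1-tautology* of $\mathcal C$.

The models of [Hájek et al., 94] have $R(w,v)=\pi(v)$ and belong to $KD45$. General frames give a different logic. Take a reflexive frame with two worlds and $R(w,v)=R(v,w)=3/4$, and let $A$ have value 1 at $w$ and 0 at $v$. Then $\Diamond A\to\Box\Diamond A$ has value $3/4$ at $w$.

**Theorem 3.3** *(Classification). With Łukasiewicz connectives the following hold.*

*(a) For $K45$, $KD45$, $KB45$ and $S5$, the relation $\models_{\mathcal C}$ has the finite model property and is axiomatized by the calculus of Definition 5.4. Both $\models_{\mathcal C}$ and the set of 1-tautologies are coNEXPTIME-complete.*

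*(b) For $K4$, $KD4$, $S4$, $K5$ and $KD5$, the set of 1-tautologies is $\Pi^0_1$-hard, hence not recursively enumerable.*

*(c) For $K$, $KD$, $KT$, $KB$, $KDB$ and $KTB$, the set of 1-tautologies is decidable, but $\models_{\mathcal C}$ is $\Pi^0_1$-hard.*

**Theorem 3.4** *(Reduction). Let $\mathcal C$ be $K45$, $KD45$, $KB45$ or $S5$. Let the connectives be arbitrary finitary operations on $[0,1]$, with $True$ among them. From $\Gamma$ and $F$ one can compute a first-order sentence which holds in the ordered set $[0,1]$ with these operations iff $\Gamma\models_{\mathcal C}F$.*

The theory of the real field is decidable [Tarski, 51], so we get:

**Corollary 3.5** *For these four classes, $\models_{\mathcal C}$ is decidable for any finite set of connectives that are semialgebraic over the rationals.*

Continuity is not required. The corollary covers Łukasiewicz, Gödel and product connectives used together, along with rational constants and the crisp coefficients $(i)$ of [Hájek et al., 94].

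## 4 FULL INTROSPECTION WITH ARBITRARY CONNECTIVES

In this section we prove Theorem 3.4. Conditions (4) and (5) give $R(w,v)\wedge R(v,u)=R(w,v)\wedge R(w,u)$, and therefore
$$R(w,v)\wedge\|\Diamond A\|_v=R(w,v)\wedge\|\Diamond A\|_w.\tag{I}$$
So an edge preserves exactly all possibility degrees that lie below its weight. We shall use induction on the set of degrees preserved.

Let $\Sigma$ be the set of subformulas of $\Gamma\cup\{F,\Diamond True\}$. Let $\Diamond A_1,\dots,\Diamond A_n$ be its members beginning with $\Diamond$, where $A_1=True$. For a map $t:\Sigma\to[0,1]$, write $t_i=t(\Diamond A_i)$. A *type* is such a map that respects the connectives, gives value 1 to $\Gamma$, and satisfies:

- $t_1=1$, if $\mathcal C$ is $KD45$ or $S5$;
- $t_1\wedge t(A_i)\le t_i$ for all $i$, if $\mathcal C$ is $KB45$ or $S5$.

Let $\Omega$ be the set of types. Every world of a $\mathcal C$-model of $\Gamma$ determines a type. For the second clause, note that (B) and (4) give $R(w,w)=\sup_vR(w,v)$.

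The letter $J$ ranges over proper subsets of $\{1,\dots,n\}$, and empty suprema are 0. Put
$$t|J=(t_j)_{j\in J},\qquad lo_J(t)=\sup_{j\in J}t_j,\qquad hi_J(t)=\min_{i\notin J}t_i.$$
We call $J$ a *gap* of $t$ if $lo_J(t)<hi_J(t)$. The gaps of a type form a chain under inclusion. We shall use the following observation twice.

$(*)$ If $J$ is a gap of both $s$ and $t$, and $s|J=t|J$, then $s$ and $t$ have the same gaps $J'\subsetneq J$, with the same values of $hi_{J'}$.

Indeed, for both types the minimum defining $hi_{J'}$ is attained in $J\setminus J'$.

**Definition 4.1** For $z\in[0,1]^J$, a type $s$ lies *over* $(J,z)$ if $s(A_j)\le s_j=z_j$ for all $j\in J$. For $S\subseteq\Omega$ let
$$f_S(J,z)=\min_{i\notin J}\ \sup\{hi_J(s)\wedge s(A_i)\mid s\in S\text{ over }(J,z)\}.$$
The set $S$ is *coherent* if $hi_J(t)\le f_S(J,t|J)$ for every $t\in S$ and every gap $J$ of $t$.

**Lemma 4.2** *The types of the worlds of a $\mathcal C$-model of $\Gamma$ form a coherent set.*

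*Proof:* Let $w$ have type $t$, let $J$ be a gap of $t$, and take $i\notin J$ and $lo_J(t)<\lambda<hi_J(t)$. As $t_i>\lambda$, there is a world $v$, of type $s$, with $R(w,v)\wedge s(A_i)>\lambda$. By (I), $s|J=t|J$ and $hi_J(s)>\lambda$. For $j\in J$ we have $R(w,v)\wedge s(A_j)\le t_j<R(w,v)$, so $s(A_j)\le t_j$. Thus $s$ lies over $(J,t|J)$. Now let $\lambda$ tend to $hi_J(t)$. ∎

The next construction adapts the canonical relations of Gödel modal logic (cf. [Caicedo & Rodríguez, 15]).

**Lemma 4.3** *Every non-empty coherent set $S$ is the set of worlds of a $\mathcal C$-model in which $\|A\|_t=t(A)$ for all $A\in\Sigma$.*

*Proof:* Evaluate the atoms of $\Sigma$ at $t$ by $t$. Let $R(t,s)$ be the largest $\lambda\in[0,1]$ such that, for all $i$,
$$\lambda\wedge t_i=\lambda\wedge s_i\qquad\text{and}\qquad\lambda\wedge s(A_i)\le s_i.\tag{II}$$
Then (II) holds iff $\lambda\le R(t,s)$. For fixed $\lambda$, the first clause is an equivalence relation and the second concerns $s$ alone. This gives (4) and (5).

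For $KB45$ and $S5$, the second clause is equivalent to $\lambda\le s_1$. Under the first clause this is equivalent to $\lambda\le t_1$, so (B) holds. For $S5$ we have $s_1=1$, so (T) holds too.

We prove $\|A\|_t=t(A)$ by induction, the only non-trivial case being $\Diamond A_i$. By (II), $R(t,s)\wedge s(A_i)\le t_i$ for every $s$. If $t_i>0$, then $J=\{j\mid t_j<t_i\}$ is a gap with $hi_J(t)=t_i$. For $0<\lambda<t_i$, coherence gives $s\in S$ over $(J,t|J)$ with $hi_J(s)\wedge s(A_i)>\lambda$. This $s$ satisfies (II), so $\|\Diamond A_i\|_t\ge\lambda$.

Finally, for $KD45$ condition (D) follows from $\|\Diamond True\|_t=t_1=1$. ∎

As in type elimination [Pratt, 79], it remains to find the largest coherent set. Since there may be infinitely many types, we define this set directly. Numbers $g(J,z)$ are defined by downward induction on $|J|$. Let $S(J,z,\mu)$ consist of the types $s$ over $(J,z)$ such that

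- $J$ is a gap of $s$ and $hi_J(s)\le\mu$;
- $hi_{J'}(s)\le g(J',s|J')$ for every gap $J'\supsetneq J$ of $s$.

Put
$$g(J,z)=\sup\{\mu\in[0,1]\mid\mu\le f_{S(J,z,\mu)}(J,z)\}.$$
The right side of the inner inequality is non-decreasing in $\mu$. Hence $\mu=g(J,z)$ itself satisfies that inequality.

**Lemma 4.4** *(Main Lemma) The largest coherent set is*
$$S^*=\{t\in\Omega\mid hi_J(t)\le g(J,t|J)\text{ for every gap }J\text{ of }t\}.$$

*Proof:* Let $J$ be a gap of $t\in S^*$, and put $z=t|J$ and $\mu=g(J,z)$. Each $s\in S(J,z,\mu)$ belongs to $S^*$: the required inequality holds by definition for gaps containing $J$, and by $(*)$ for the others. Thus $f_{S^*}(J,z)\ge\mu\ge hi_J(t)$, and $S^*$ is coherent.

Now let $S$ be coherent. We show by downward induction on $|J|$ that $hi_J(t)\le g(J,t|J)$ whenever $J$ is a gap of $t\in S$. Put $z=t|J$ and $\mu=f_S(J,z)$, so that $\mu\ge hi_J(t)>lo_J(t)$.

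The suprema defining $\mu$ are unchanged if we keep only those $s$ with $hi_J(s)>lo_J(t)$. Every such $s$ has $J$ as a gap, so $hi_J(s)\le\mu$ by coherence. By the induction hypothesis, $s\in S(J,z,\mu)$. Hence $\mu\le f_{S(J,z,\mu)}(J,z)$, and so $hi_J(t)\le\mu\le g(J,z)$. ∎

*Proof of Theorem 3.4:* By Lemmas 4.2 to 4.4, $\Gamma\models_{\mathcal C}F$ iff $t(F)=1$ for all $t\in S^*$. Suprema of definable families are definable. So the finite recursion for $g$ yields, effectively, a first-order definition of $S^*$. ∎

## 5 FINITE MODELS AND COMPLETENESS

We return to Łukasiewicz connectives, keeping the notation of Section 4. A type is determined by its values on the atoms and on the $\Diamond A_i$. In these coordinates $\Omega$ is a polyhedron.

Witnesses chosen one at a time may call for further witnesses at ever higher levels. To stop this, we choose all the witnesses for a gap at a common level.

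**Definition 5.1** A family $(s^i)_{i\notin J}$ of types over $(J,t|J)$ *serves* the gap $J$ of $t$ if, for some $\mu\ge hi_J(t)$,
$$hi_J(s^i)=\mu\le s^i(A_i)\quad\text{for all }i\notin J.$$
Let $\Phi(S)$ be the set of those $t\in S$ all of whose gaps are served by families from $S$.

If $\Phi(S)=S$, then $S$ is coherent. The converse holds after taking the topological closure.

**Lemma 5.2** *If $S$ is coherent, then its closure satisfies $\Phi(\bar S)=\bar S$.*

*Proof:* First we show that $\bar S$ is coherent. Let $t^m\to t$ with $t^m\in S$, let $J$ be a gap of $t$, and let $i\notin J$. For large $m$, $J$ is a gap of $t^m$. Choose $u^m\in S$ over $(J,t^m|J)$ with $hi_J(u^m)\wedge u^m(A_i)\ge hi_J(t^m)-1/m$. Any limit point $u$ lies over $(J,t|J)$ and satisfies $hi_J(u)\wedge u(A_i)\ge hi_J(t)$.

Now let $J$ be a gap of $t\in\bar S$, and put $\mu=f_{\bar S}(J,t|J)\ge hi_J(t)$. By compactness, for each $i\notin J$ there is $s^i\in\bar S$ over $(J,t|J)$ with $hi_J(s^i)\wedge s^i(A_i)\ge\mu$. Then $J$ is a gap of $s^i$, and coherence gives $hi_J(s^i)\le\mu$. ∎

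**Lemma 5.3** *Every $t^0\in\Phi^n(\Omega)$ belongs to a coherent set with at most $1+n^{2n+1}$ elements.*

*Proof:* A *task* is a pair $(t,J)$ where $J$ is a gap of $t$ and $t\in\Phi^{n-|J|}(\Omega)$. Start with the set $\{t^0\}$ and one task for each gap of $t^0$. To perform $(t,J)$, add a family from $\Phi^{n-|J|-1}(\Omega)$ that serves it. For each member $s$ of the family and each gap $J'\supsetneq J$ of $s$, create the task $(s,J')$.

There are at most $n$ initial tasks and at most $n$ generations, and each task creates at most $n^2$ others. So there are at most $n^{2n}$ tasks, each adding at most $n$ types.

Let $s$ be added for $(t,J)$. Its gaps above $J$ have their own tasks. Its gap $J$ is served by the family to which $s$ belongs. By $(*)$, its gaps below $J$ are served whenever those of $t$ are. By induction on generations, every gap is served in the final set. ∎

**Definition 5.4** The calculus for $K45$ has the Łukasiewicz axioms, modus ponens and the following rule (W).

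Take any formulas $A_1,\dots,A_n$ and any $J\subsetneq\{1,\dots,n\}$. Put
$$Z=(\Diamond A_j)_{j\in J},\qquad Q=\bigwedge_{i\notin J}\Diamond A_i,\qquad D_i=(Q\to A_i)\wedge\bigwedge_{j\in J}(A_j\to\Diamond A_j).$$
Let $H(x,z)$ and $H_i(x,z)$, for $i\notin J$, be non-modal formulas in the displayed variables. Suppose that $H(x,z)$ follows in Łukasiewicz logic from $x\to y$ together with all the $H_i(y,z)$. Then, for any $k\ge1$,
$$\text{from }\ D_i^k\to H_i(Q,Z)\ \ (i\notin J)\quad\text{infer}\quad H(Q,Z)\vee\Big(Q\to\bigvee Z\Big).\tag{W}$$
For $KD45$ add the axiom $\Diamond True$. For $KB45$ add $(\Diamond True\wedge A)\to\Diamond A$. For $S5$ add both.

The side condition of (W) is decidable. As an example, $n=k=2$, $J=\{2\}$ and $H=H_1=(x\to z)$ yield the rule "from $A_1\to A_2$ infer $\Diamond A_1\to\Diamond A_2$".

**Theorem 5.5** *(Completeness). For each of the four classes, the following are equivalent:*

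*(i) $F$ is derivable from $\Gamma$;*

*(ii) $\Gamma\models_{\mathcal C}F$;*

*(iii) $F$ holds in every rational-valued $\mathcal C$-model of $\Gamma$ with at most $1+n^{2n+1}$ worlds.*

*Proof:* For (i)⇒(ii), only (W) remains to be checked. Suppose that its premises hold throughout a model. The proofs of Lemmas 4.2 and 5.2 work for any list $\Diamond A_1,\dots,\Diamond A_n$ in a finite set closed under subformulas. Apply them to the list in the rule, with a set that also contains its premises and conclusion. The premises have value 1 on the closure of the set of realized types.

Let $t$ be realized. If $J$ is not a gap of $t$, then $Q\to\bigvee Z$ has value 1. Otherwise, take a family from the closure that serves $J$, with common level $\mu$. Since $D_i$ has value 1 at $s^i$, we get $H_i(\mu,t|J)=1$ for all $i\notin J$. The side condition gives $H(hi_J(t),t|J)=1$.

The implication (ii)⇒(iii) is trivial.

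Assume (iii). Countermodels of a fixed finite size are the solutions of a Boolean combination of rational linear inequalities. So a real countermodel within the bound would yield a rational one. By Lemmas 5.3 and 4.3, $F$ therefore has value 1 on $\Phi^n(\Omega)$.

Call a polyhedron $S\subseteq\Omega$ *derivable* if $\chi_S$, written in the atoms and the $\Diamond A_i$, is derivable from $\Gamma$. By propositional completeness, $\Omega$ is derivable. It suffices to show that $\Phi(S)$ is a derivable polyhedron whenever $S$ is, since $F$ then follows propositionally from $\chi_{\Phi^n(\Omega)}$.

For each $J$ and $i\notin J$, consider the polyhedra
$$P_{J,i}=\{(hi_J(s),s|J)\mid s\in S,\ D_i\text{ has value 1 at }s\},$$
$$P_J=\Big\{(x,z)\ \Big|\ (y,z)\in\bigcap_{i\notin J}P_{J,i}\text{ for some }y\ge x\Big\}.$$
A type $t\in S$ is in $\Phi(S)$ iff, for every $J$, either $hi_J(t)\le lo_J(t)$ or $(hi_J(t),t|J)\in P_J$. Thus $\Phi(S)$ is a polyhedron.

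The formulas $H_i=\chi_{P_{J,i}}$ and $H=\chi_{P_J}$ satisfy the side condition of (W). Moreover, $H_i(Q,Z)$ follows propositionally from $\chi_S$ and $D_i$. So the premises of (W) are derivable for some $k$. The conclusions of (W) for all $J$, together with $\chi_S$, entail $\chi_{\Phi(S)}$ propositionally. ∎

**Corollary 5.6** *For these classes, $\models_{\mathcal C}$ is in coNEXPTIME.*

*Proof:* The failure of (iii) is expressed by an existential sentence of linear real arithmetic of exponential size. Truth of such sentences is in NP. ∎

## 6 THE LOWER BOUND

We combine the coding of stacks by real numbers [Siegelmann & Sontag, 95] with the halving of computations [Savitch, 70]. Refuting a 1-tautology only yields approximate equations, so the coding must tolerate errors.

Fix a nondeterministic two-stack machine $M$, with stack alphabet $\{1,3\}$, whose language is NEXPTIME-complete. The input $u$ starts on the first stack, and $M$ idles in its accepting state. We may assume that an accepted input is accepted within $2^k$ steps, where $k\ge1$ is polynomial in $|u|$.

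Code states by distinct rationals in $[0,1]$, and a stack $d_1d_2\dots$ by $\sum d_i4^{-i}$. Configurations become points of $[0,1]^3$; let $init(u)$ be the initial one. A *box* is the product of a state code with two sets, each being $\{0\}$, $[1/4,1/2]$ or $[3/4,1]$. Distinct boxes are at distance at least some $\gamma>0$.

Each instruction acts on one box as a rational affine map with Lipschitz constant at most 4. Add a fourth coordinate, which every instruction multiplies by 16. Let $Step\subseteq[0,1]^8$ be the polyhedron formed by the graphs of the instructions. Fix an integer $L\ge4$ with $3/(L-1)<\gamma$.

**Lemma 6.1** *Let $x^0,\dots,x^m\in[0,1]^4$ and $p\ge L\eta>0$. Suppose that $x^0$ is within $\eta$ of $(init(u),p)$, that each $(x^t,x^{t+1})$ is within $\eta$ of $Step$, and that the first coordinate of $x^m$ is within $\eta$ of the accepting code. Then $M$ accepts $u$.*

*Proof:* The fourth coordinates $e_t$ satisfy $e_0\ge(L-1)\eta\ge3\eta$ and, inductively, $e_{t+1}\ge16e_t-17\eta\ge8e_t$. As $e_m\le1$, we get $3\cdot8^m\eta<\gamma$.

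We build a run $X^0,\dots,X^m$ with $X^t$ within $(3\cdot4^t-2)\eta$ of the first three coordinates of $x^t$. Start with $X^0=init(u)$. Given $X^t$, take $(a,b)\in Step$ within $\eta$ of $(x^t,x^{t+1})$. Ignoring the fourth coordinate, $a$ is within $(3\cdot4^t-1)\eta<\gamma$ of $X^t$, so both lie in the same box. Apply to $X^t$ the instruction that sends $a$ to $b$. The new error is at most $4(3\cdot4^t-1)\eta+\eta$, as required.

Finally, the state code of $X^m$ is at distance less than $\gamma$ from the accepting code, so it equals that code. ∎

Put $N=2k+2$. Take atoms $p$, $c$ and $r_{d,j}$, for $0\le d\le k$ and $1\le j\le12$. Write $c_i$ for the formula $ic$, with $c_0=False$. Group the twelve formulas $N(r_{d,j}\ominus c_{2d})$ into three 4-tuples $a_d,m_d,b_d$. They stand for the start, middle and end of a run of length $2^{k-d}$.

For $d<k$, let the formulas $G_{d,0}$ and $G_{d,1}$ give the distance from $(a_{d+1},b_{d+1})$ to $(a_d,m_d)$ and to $(m_d,b_d)$ respectively. Let $E$ be the disjunction of all the following formulas:

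- $|c_{N-1}-\neg c|$;
- $r_{d,j}\ominus c_{2d+1}$ and $|\Diamond r_{d,j}-r_{d,j}|$;
- $c_{2d+2}\ominus\Diamond(c_{2d+2}\ominus G_{d,\varepsilon})$, for $d<k$ and $\varepsilon=0,1$;
- $e_{Step}(a_k,b_k)$.

With further atoms $y_0,\dots,y_{|u|}$, consider these conditions:

- $y_0=0$, and $y_{i+1}=(y_i+d)/4$ for the successive digits $d$ of $u$ read backwards;
- $a_0=(\text{initial state},y_{|u|},0,p)$;
- the first coordinate of $b_0$ is the accepting code.

Each is an instance of one of finitely many fixed polyhedra $P$. Let $E_0$ be the disjunction of the corresponding instances of $e_P$. If $E_0<\delta$, then the error in each $y_i$ is at most $5\delta/3$, so $a_0$ is within $4\delta$ of $(init(u),p)$.

With $\kappa=3LN^2$, define
$$F_u=p\to\kappa(E_0\vee E\vee\Diamond E).$$
This formula is computable from $u$ in polynomial time.

**Lemma 6.2** *If $M$ accepts $u$, then $F_u$ fails on an $S5$ frame. If $F_u$ fails on a $K45$ frame, then $M$ accepts $u$.*

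*Proof:* Binary words of length $d\le k$ name the dyadic subintervals of $[0,2^k]$ of length $2^{k-d}$.

Take an accepting run $x^0,\dots,x^{2^k}$, with fourth coordinates $16^{t-2^k}$. Let $W=\{0,1\}^k$ and $R(w,w)=1$. For $w\ne v$, let $R(w,v)=(2d+2)/N$, where $d$ is the length of their longest common prefix. This is an $S5$ frame.

Put $c=1/N$ and $p=16^{-2^k}$, and give the $y_i$ their intended values. At $w$, choose $r_{d,j}\in[2d/N,(2d+1)/N]$ so that $a_d,m_d,b_d$ are the points at the start, middle and end of the interval named by the first $d$ bits of $w$. For $d=k$, put $m_k=0$.

Worlds that disagree on $r_{d,j}$ have $R\le2d/N$, so $\Diamond r_{d,j}=r_{d,j}$ everywhere. A world that shares the first $d$ bits of $w$ and continues with $\varepsilon$ has $G_{d,\varepsilon}=0$, and is accessible from $w$ to degree at least $(2d+2)/N$. Hence $E=E_0=0$ everywhere, and $F_u$ fails.

Conversely, let $F_u$ fail at $w_0$ on a $K45$ frame. Put $\delta=\|p\|_{w_0}/\kappa$, so that $0<5\delta<1/N$. At $w_0$, the values of $E_0$, $E$ and $\Diamond E$ are below $\delta$. Call $w$ *near* if $w=w_0$ or $R(w_0,w)>1/N$. At near worlds $E<\delta$. In particular $|N\|c\|_w-1|<\delta$ there, so $c_i$ is within $\delta$ of $i/N$ for $i\le N$.

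Let $w$ be near, $d<k$ and $\varepsilon\in\{0,1\}$. There is a world $v$ with
$$R(w,v)\wedge\|c_{2d+2}\ominus G_{d,\varepsilon}\|_v>(2d+2)/N-2\delta.$$
By (4), $v$ is near, and so $\|G_{d,\varepsilon}\|_v<3\delta$. Also
$$\|\Diamond r_{d,j}\|_w<(2d+1)/N+3\delta<R(w,v),$$
so (I) gives $\|\Diamond r_{d,j}\|_v=\|\Diamond r_{d,j}\|_w$. Thus the values of $(a_d,m_d,b_d)$ at $v$ and at $w$ differ by at most $4N\delta$. It follows that $(a_{d+1},b_{d+1})$ at $v$ is within $5N\delta$ of $(a_d,m_d)$ at $w$ if $\varepsilon=0$, and of $(m_d,b_d)$ at $w$ if $\varepsilon=1$.

Iterating from $w_0$, we attach a near world to each dyadic interval. Let $x^0$ and $x^{2^k}$ be the values of $a_0$ and $b_0$ at $w_0$. If $t$ is the midpoint of an interval of depth $d<k$, let $x^t$ be the value of $m_d$ at its world.

By induction, the value of $(a_d,b_d)$ at the world of an interval of depth $d$ is within $5Nd\delta$ of the pair assigned to its endpoints. So each $(x^t,x^{t+1})$ is within $(5Nk+1)\delta\le3N^2\delta$ of $Step$. Lemma 6.1 now applies with $\eta=3N^2\delta$. ∎

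Together with Section 5, this proves Theorem 3.3(a).

## 7 THE REMAINING LOGICS OF THE CUBE

Without (I), fresh numerical data can be passed along an unbounded path. Passing data along paths also underlies the undecidability results cited in Section 1. The additional points here are that it can be done inside a Euclidean frame, using edges of increasing weight, and that it can be done without exact premises.

Let $M$ now be a deterministic two-counter machine started with empty counters. An instruction either increments a counter, or tests it and decrements it if it is non-zero. Halting is $\Sigma^0_1$-complete [Minsky, 67]. By counting steps modulo 3, we may assume that any three consecutive states are distinct.

We code counter values $n_1,n_2$ by a triple $x=(x_0,x_1,x_2)$ with $x_j=2^{-n_j}x_0$. For arbitrary triples, a *move* $(q,x)\to(q',y)$ follows the instruction at $q$. It multiplies every coordinate by 4, subject to these provisions:

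- an increment of counter $j$ has $y_j=2x_j$;
- the zero branch of a test requires $x_j=x_0$;
- the non-zero branch requires $2x_j\le x_0$ and has $y_j=8x_j$.

Put $\sigma=1$ for the classes $K5$ and $KD5$, and $\sigma=-1$ for the others. Let
$$\ell_0(x)=\tfrac12+(3\sigma+2)x_0,$$
and let $\ell_1,\dots,\ell_4$ be the four forms $\tfrac12+3\sigma x_0\pm x_j$, for $j=1,2$. If $0\le y_1,y_2\le y_0\le1/25$, then all five values at $y$ lie in $[1/3,1]$, and $\ell_0(y)\ge\ell_h(y)+y_0$ for $h\ge1$.

Take atoms $a_{q,h}$, for states $q$ and $0\le h\le4$. Consider tuples of values for all the $a_{q,h}$ and $\Diamond a_{q,h}$. Such a tuple *displays* $(q,x)$ if:

- $0\le x_1,x_2\le x_0\le1/100$;
- $a_{q,h}=\ell_h(x)$ for all $h$, and the atoms of the other states are 0;
- either $q$ is halting, or there is a move $(q,x)\to(q',y)$ with $\Diamond a_{q',h}=\ell_h(y)$ for all $h$.

Let $P$ be the polyhedron of tuples that display some pair or have all $a_{q,h}=0$. Let $P_0$ consist of the tuples, extended by a value for an atom $p$, that display the initial state with $x=(p,p,p)$. Put $E=e_P$ and $E_0=e_{P_0}$, with constant 1000 in Lemma 2.1, and let
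$$F_M=p\to(E_0\vee\Diamond E\vee\Diamond\Diamond E).$$

**Lemma 7.1** *If $M$ does not halt, then $\{\neg E\}\models p\to E_0$ on all frames, and $F_M$ is a 1-tautology on all frames satisfying (4) or (5).*

*Proof:* Suppose that one of the assertions fails at $w_0$. Put $s=\|p\|_{w_0}>0$ and $\delta=s/1000$. Since $\|E_0\|_{w_0}<s$, the tuple of $w_0$ is within $\delta$ of one displaying the initial state with $x^0=(s',s',s')$, where $999\delta\le s'\le1/100$. In particular $s<1/50$.

Write $w\rho v$ for $R(w,v)>1/4$. We claim that $E<s$ at every $v_i$ of any path $w_0\rho v_1\rho v_2\cdots$. This is clear under the premise $\neg E$. Under (4), it follows from $\|\Diamond E\|_{w_0}<s$. Under (5), the relation $\rho$ is Euclidean, so $v_1\rho v_1$. Moreover, $v_1\rho v_i$ gives $v_i\rho v_1$ and then $v_1\rho v_{i+1}$. Thus every $v_i$ is two steps from $w_0$, and the claim follows from $\|\Diamond\Diamond E\|_{w_0}<s$. So the tuples of all these worlds are within $\delta$ of $P$.

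Let $(q_t,X^t)$ be the true run, coded by moves from $X^0=x^0$. We construct a $\rho$-path $w_0,w_1,\dots$ such that the tuple of $w_t$ is within $\delta$ of one displaying $(q_t,x^t)$, where
$$|x^t_j-X^t_j|+11\delta\le11\delta X^t_j/s'\qquad(j=0,1,2).\tag{III}$$
This holds for $t=0$. Assume it for $t$. The relative errors are then below $1/50$, so the displayed move takes the true branch. It leads to $(q',y)$ with $q'=q_{t+1}$, $y_j=m_jx_j^t$ and $X_j^{t+1}=m_jX_j^t$, for factors $m_j\ge2$. Also $y_0\ge3\delta$.

Choose $v$ with
$$R(w_t,v)\wedge\|a_{q',0}\|_v>\ell_0(y)-2\delta>1/4.$$
The tuple of $v$ is within $\delta$ of a tuple of $P$, which must display some $(q',x')$. For $h\ge1$,
$$\|\Diamond a_{q',h}\|_{w_t}\le\ell_h(y)+\delta\le\ell_0(y)-2\delta<R(w_t,v),$$
so $\|a_{q',h}\|_v\le\ell_h(y)+\delta$. With $\Delta=x'-y$, we obtain
$$(3\sigma+2)\Delta_0\ge-3\delta,\qquad3\sigma\Delta_0+|\Delta_j|\le2\delta\quad(j=1,2).$$
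The first inequality gives $\sigma\Delta_0\ge-3\delta$. The second then gives $|\Delta_j|\le11\delta$ for all three coordinates. Hence
$$|x'_j-X_j^{t+1}|+11\delta\le m_j\,(|x_j^t-X_j^t|+11\delta),$$
and we may take $w_{t+1}=v$ and $x^{t+1}=x'$.

By (III), $x_0^t\ge\frac{49}{50}4^ts'$ for all $t$. This contradicts $x^t_0\le1/100$. ∎

**Lemma 7.2** *If $M$ halts, there is a model of $\neg E$ in which both $p\to E_0$ and $F_M$ fail. For $\sigma=-1$ its frame can be chosen in $S4$, and also in $KTB$. For $\sigma=1$ it can be chosen in $KD5$.*

*Proof:* Let $(q_t,X^t)$, $0\le t\le m$, be the run coded from $X^0=(s,s,s)$, where $s=4^{-m}/100$. Take worlds $0,\dots,m$. At $t$, put $a_{q_t,h}=\ell_h(X^t)$ and $p=s$, and let the other atoms be 0. It suffices to arrange
$$\|\Diamond a_{q_{t+1},h}\|_t=\ell_h(X^{t+1})\qquad(t<m),\tag{IV}$$
for then $E=0$ everywhere and $E_0=0$ at world 0.

Let $\sigma=-1$. The crisp relation $|t-u|\le1$ gives (IV), because three consecutive states are distinct. The crisp relation $t\le u$ gives it too. Indeed, $q_t\neq q_{t+1}$, and $\ell_h(X^u)$ lies in $[\frac12-4X_0^u,\frac12-X_0^u]$, so it is non-increasing in $u$.

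Let $\sigma=1$. Add a world $\infty$ at which all atoms are 0. Put $\lambda_t=\ell_0(X^t)$ and $\lambda_\infty=1$. Define $R(t,\infty)=1$ for every world $t$, and $R(t,t+1)=\lambda_{t+1}$ for $t<m$. In all other cases let $R(t,u)=\lambda_t\wedge\lambda_u$.

Condition (D) is clear. We always have $\lambda_t\wedge\lambda_u\le R(t,u)\le\lambda_u$, which implies (5). Finally, $\lambda_t<\ell_h(X^{t+1})\le\lambda_{t+1}$. So in (IV) the world $t+1$ contributes $\ell_h(X^{t+1})$, while every other world contributes at most $\lambda_t$. ∎

These two lemmas prove Theorem 3.3(b) and the hardness assertion in (c). The remaining assertion follows by a standard unravelling (cf. [Hájek, 05]).

**Lemma 7.3** *The 1-tautologies of $K$, $KD$, $KT$, $KB$, $KDB$ and $KTB$ are decidable.*

*Proof:* Let $F$, of modal depth $d$, fail at $w_0$. List its subformulas beginning with $\Diamond$, together with $\Diamond True$, as $\Diamond A_1,\dots,\Diamond A_n$.

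For $\eta>0$, build an $n$-ary tree of depth $d$ labelled by worlds, with $w_0$ at the root. The $i$-th child of a node labelled $w$ has a label $v$ with $R(w,v)\wedge\|A_i\|_v\ge\|\Diamond A_i\|_w-\eta$. This edge gets weight $R(w,v)$. Nodes inherit the atomic values of their labels. Then make the following adjustments:

- under (D), raise the edges for $\Diamond True$ to 1 and add loops of weight 1 at the leaves;
- under (T), add loops of weight 1 everywhere;
- under (B), make the edges symmetric.

All other weights are 0. The resulting frame belongs to the class, and no weight leaving an inner node exceeds the original weight by more than $\eta$.

By induction, a subformula of length $l$ and modal depth at most $d-e$ has, at each node of depth $e$, a value within $l\eta$ of its value at the label. For small $\eta$, therefore, $F$ fails at the root. The size of the tree does not depend on $\eta$, and the existence of a countermodel of that size is decidable by linear arithmetic. ∎

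The proof of Theorem 3.3 is complete.

## 8 CONCLUDING REMARKS AND OPEN QUESTIONS

For sup-min possibility over real-valued Łukasiewicz logic, the graded logics of belief and knowledge, $KD45$ and $S5$, are decidable. Their neighbours $KD4$, $KD5$ and $S4$ have no recursive axiomatization. Several questions remain.

(1) Rule (W) is an infinite family of schemata. We do not know whether finitely many suffice.

(2) Our proofs use the minimum both in the modality and in the frame conditions. They do not cover residuated modalities or transitivity with respect to another t-norm.

(3) Corollary 3.5 gives decidability for product and other semialgebraic connectives, but not their exact complexity.

(4) It would be useful to extend the classification from the modal cube to all frame conditions given by Horn clauses read with the minimum.
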